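\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Exact Convergence Rate of Free R-WAPG:\\ a Two-Thirds Law for Curvature-Driven Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper determines the worst-case convergence rate of Free R-WAPG, the accelerated proximal gradient method of Li and Wang that chooses its momentum from Bregman divergences between consecutive iterates.
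With a valid fixed step size $1/L$, the worst-case optimality gap after $k$ iterations is of order $LR^2k^{-3/2}\exp(-\Theta(k(\mu/L)^{2/3}))$, where $\mu\ge0$ is the unknown strong convexity modulus and $R$ is the initial distance to a minimizer.
The method is therefore polynomially faster than proximal gradient descent and polynomially slower than Nesterov's method.
On quadratics, in contrast, it attains the optimal dependence $\sqrt{L/\mu}$.
The upper bound holds for composite objectives. Its proof uses a new Lyapunov function that keeps affine minorants at many time scales at once.
\end{abstract}

\section{Introduction}
\subsection{Motivations}
Nesterov's method reduces the optimality gap of an $L$-smooth convex function at the rate $\mathcal O(k^{-2})$.
If the function is $\mu$-strongly convex, it needs $\mathcal O(\sqrt\kappa\log(1/\eps))$ iterations, where $\kappa=L/\mu$, but its momentum must then be tuned to $\mu$ \cite{Nes}.
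When $\mu$ is unknown, the most direct remedy is to measure the curvature along each step and to use the measurements in place of $\mu$.

Li and Wang \cite[Algorithm 1]{LW} proposed such a method under the name Free R-WAPG.
It feeds Nesterov's recursion with the moving average
\[
\mu_{k+1}=\frac{\mu_k}{2}+\frac{D_f(y_{k+1},y_k)}{\nm{y_{k+1}-y_k}^2},
\qquad D_f(x,y):=f(x)-f(y)-\ip{\nabla f(y)}{x-y}.
\]
There is no restart and no test of progress, and the estimate moves both up and down.
The method performed competitively in their experiments, and they left its convergence rate as an open problem \cite[Section 8]{LW}.
Estimating sequences do not answer the question: they need a lower bound on $\mu$, while every curvature measurement is an upper bound.

\subsection{Prior works}
Malitsky and Mishchenko \cite{MM} suggested setting the momentum from local curvature as a heuristic.
Cavalcanti et al.\ \cite{CLW} use a running minimum of curvature measurements. They prove a global complexity of order $\kappa$, and acceleration near the minimizer under further assumptions.
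Barr\'e et al.\ \cite{BTA} show that any momentum in $[0,1]$ retains the order $\kappa$ on smooth problems, and they reach $\kappa^{3/4}$ when the optimal value is known.

Optimal orders without knowledge of $\mu$ are available for methods that monitor their own progress, through restarts \cite{ACDLR} or through the decrease tests of Kuruzov et al.\ \cite{KVDG} and Benedetti et al.\ \cite{BCARZ}.
We know of no earlier global bound better than order $\kappa$ for a momentum driven by curvature measurements alone.

\subsection{Contributions of this paper}
We consider $\min_x\{F(x)=f(x)+g(x)\}$ under Assumption \ref{ass} below, with $R=\nm{x_0-x^*}$.

\textbf{Main results.}
Our first result, Theorem \ref{thm:upper}, states that Free R-WAPG satisfies
\[
F(x_k)-F^*\le\frac{CLR^2}{k^{3/2}}\exp\Big(-\frac{k}{C}\Big(\frac\mu L\Big)^{2/3}\Big)
\qquad(k\ge1,\ \mu\ge0).
\]
Our second result, Theorem \ref{thm:lower}, shows that only the constant $C$ can be improved, even when $g\equiv0$.
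Our third result, Theorem \ref{thm:quad}, shows that the method is fully accelerated on convex quadratics. This class includes the singular quadratics tested in \cite{LW}, so those tests could not have revealed the worst case.
\begin{center}\small
\begin{tabular}{|l|c|c|}\hline
Method & Gap, $\mu=0$ & Iterations, $\mu>0$\\\hline
Proximal gradient, step $1/L$ & $\Theta(k^{-1})$ & $\Theta(\kappa\log(1/\eps))$\\\hline
Free R-WAPG (Theorems \ref{thm:upper}, \ref{thm:lower}) & $\Theta(k^{-3/2})$ & $\Theta(\kappa^{2/3}\log(1/\eps))$\\\hline
Nesterov's method, $\mu$ known & $\Theta(k^{-2})$ & $\Theta(\kappa^{1/2}\log(1/\eps))$\\\hline
\end{tabular}
\end{center}

Here is the intuition for the exponent.
A momentum $1-1/\tau$ acts like a step size $\tau/L$, so about $\kappa/\tau$ iterations halve the gap.
The method keeps this momentum only if it keeps measuring curvature $L/\tau^2$.
By convexity, such measurements use up a constant fraction of the slope of $F$ within about $\tau^2$ iterations.
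The smaller of $\kappa/\tau$ and $\tau^2$ is at most $\kappa^{2/3}$.
The difficulty is that $\tau$ can collapse in one iteration, and energy stored at a long time scale can then produce curvature at every shorter scale.

\textbf{Organization.}
Section \ref{sec:pre} states the algorithm and its basic properties.
Section \ref{sec:step} builds the multiscale Lyapunov function for one iteration, and Section \ref{sec:rate} derives the upper bound from it.
Section \ref{sec:lower} constructs the worst-case functions, Section \ref{sec:quad} treats quadratics, and Section \ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}
\begin{assumption}[objective and step size]\label{ass}\;
\begin{enumerate}
\item $f:\RR^n\to\RR$ is $L_f$-smooth and $\mu$-strongly convex, with $\mu\ge0$.
\item $g$ is proper, closed and convex, and $F=f+g$ attains its minimum $F^*$ at $x^*$.
\item $L>0$ and $L\ge(1+\delta)L_f$, where either $\delta\in(0,1]$, or $\delta=0$ and $g\equiv0$.
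\end{enumerate}
\end{assumption}
Under (iii) the line search in \cite[Algorithm 1]{LW} is never triggered.
Dividing $F$ by $L$, we take $L=1$ in all definitions and proofs, and write $q_k$ for $\mu_k/L$.

\begin{definition}[Free R-WAPG \cite{LW}]\label{def:alg}
Let $y_0=x_0$, $\alpha_0=1$ and $q_0=1/2$.
\begin{tcolorbox}
For $k=0,1,2,\ldots$, let $\alpha_{k+1}>0$ solve $\alpha_{k+1}^2=(1-\alpha_{k+1})\alpha_k^2+q_k\alpha_{k+1}$, and set
\begin{align*}
x_{k+1}&=\operatorname{prox}_g(y_k-\nabla f(y_k)), &
\theta_{k+1}&=\frac{\alpha_k(1-\alpha_k)}{\alpha_k^2+\alpha_{k+1}},\\
y_{k+1}&=x_{k+1}+\theta_{k+1}(x_{k+1}-x_k), &
c_k&=\frac{2D_f(y_{k+1},y_k)}{\nm{y_{k+1}-y_k}^2},\\
q_{k+1}&=(q_k+c_k)/2.
\end{align*}
\end{tcolorbox}
If $y_{k+1}=y_k$, we put $c_k=q_k$.
\end{definition}
By induction, $c_k$, $q_k$ and $\alpha_k^2$ lie in $[\mu/2,1]$.
For any sequence, $\Delta u_k:=u_k-u_{k-1}$.
The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $\delta$. Define
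\[
G_k:=y_k-x_{k+1},\qquad d_k:=x_{k+1}-x_k,\qquad \tau_0:=1,\qquad \tau_k:=1+\theta_k\tau_{k-1}.
\]
Since $d_k=\theta_kd_{k-1}-G_k$, the vector $\bar G_k:=-d_k/\tau_k$ satisfies
\begin{equation}\label{eq:avg}
\bar G_0=G_0,\qquad \tau_k\Delta\bar G_k=G_k-\bar G_{k-1}.
\end{equation}
Thus each iteration is a step of size $\tau_k$ along an average of past gradient mappings.
We measure the curvature at this scale by
\[
\xi_k:=\min\{\tau_k,\ c_{k-1}\tau_k^2\}.
\]

\begin{lemma}[scalar sequences]\label{lem:scalar}
There are numbers $h_k\in[0,42\tau_k]$, $k\ge0$, such that for all $k\ge1$:
\begin{enumerate}
\item $1/2\le\alpha_k\tau_k\le2$, \ $\alpha_k^{-1}\le\alpha_{k-1}^{-1}+1$, \ and $0\le\theta_k\le\alpha_k(\alpha_{k-1}^{-1}-1)$;
\item $(1-\theta_k)\tau_{k-1}\ge3/5$, \ $\tau_k\le\tau_{k-1}+2/5$, \ and $(\tau_k-1)(\tau_k+\frac12)\le\tau_{k-1}^2$;
\item $1\le\Delta h_k+504\,\xi_k$;
\item $\xi_k\le36(1-\theta_{k+1})\tau_k$.
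\end{enumerate}
\end{lemma}
\begin{proof}
Write $a=\alpha_{k-1}$, $b=\alpha_k$ and $q=q_{k-1}$.

(i) We have $b^2+a^2b\ge a^2$. This gives the bound on $\theta_k$. It also gives $b\ge a-a^2/2$, hence $1/b\le1/a+1$.
The numbers $u_k=\alpha_k\tau_k$ satisfy $u_0=1$ and $u_k=b+\frac{b(1-a)}{a^2+b}u_{k-1}$.
If $u_{k-1}\le1+a$, then $u_k\le1+b$.
If $u_{k-1}\ge1/2$, then $u_k\ge1/2$ follows from $2b^2+2a^2b\ge2\max\{a,b\}^2\ge a^2+ab$.

(ii) From $b\ge a-a^2/2$ and (i),
\[
1-\theta_k\ge\frac{3a}{2+a}\ge\frac{3}{4\tau_{k-1}+1},
\qquad\text{so}\qquad
\Delta\tau_k\le\frac14+\frac{3}{4(4\tau_{k-1}+1)}\le\frac25.
\]
Hence $\tau_k^2-\tau_{k-1}^2\le2\tau_k\Delta\tau_k\le(\tau_k+1)/2$, which is the last claim.

(iii) Since $b-a=\frac{b}{a+b}(q-a^2)$ and $\frac b{a+b}\in[\frac13,1]$,
\begin{equation}\label{eq:ba}
q/3-a^2\le b-a\le q-a^2/3.
\end{equation}
Let $\gamma_k=\alpha_k+3q_k$ and $h_k=21/\gamma_k\le42\tau_k$.
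By Cauchy--Schwarz, $\gamma_{k-1}^2\le21(a^2/3+q/2)$. So \eqref{eq:ba} gives $\gamma_k\le\hat\gamma+\frac32c_{k-1}$, where $\hat\gamma=\gamma_{k-1}-\gamma_{k-1}^2/21$.
Now $21/\hat\gamma\ge h_{k-1}+1$ and $1/\hat\gamma\le2/\gamma_{k-1}\le2/b\le4\tau_k$. The claim follows from
\[
\hat\gamma^{-1}-\gamma_k^{-1}\le\min\{\hat\gamma^{-1},\tfrac32c_{k-1}\hat\gamma^{-2}\}\le24\xi_k.
\]

(iv) By \eqref{eq:ba}, $1-\theta_k=\frac{2a^2+b-a}{a^2+b}\ge\frac{q}{3(2a+q)}\ge\frac19\min\{1,q/a\}$.
Apply this at $k+1$, with $q_k\ge c_{k-1}/2$ and $1/\alpha_k\ge\tau_k/2$.
\end{proof}

We measure progress by the forward-backward envelope \cite{PB}. For $y\in\RR^n$, put
\begin{gather*}
w(y)=y-\nabla f(y),\qquad y^+=\operatorname{prox}_g(w(y)),\qquad\sigma(y)=w(y)-y^+\in\partial g(y^+),\\
\Phi(y)=f(y)+\ip{\nabla f(y)}{y^+-y}+\tfrac12\nm{y^+-y}^2+g(y^+)-F^*.
\end{gather*}
Then $\Phi(x^*)=0$. The descent lemma and strong convexity of the proximal model give the usual proximal inequality, for all $x$:
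\begin{equation}\label{eq:prox}
F(y^+)-F^*\le\Phi(y)\le F(x)-F^*+\tfrac12\nm{x-y}^2-\tfrac12\nm{x-y^+}^2.
\end{equation}
Let $w_k,\sigma_k,\Phi_k$ be the values at $y_k$, and put $P_k=\nabla f(y_k)$, so that $G_k=P_k+\sigma_k$ and $\Delta w_k=d_k+\Delta\sigma_k$. The \emph{energy} is
\[
E_k:=\Phi_k+\tfrac12\nm{d_k}^2\ge F(x_{k+1})-F^*.
\]

\begin{lemma}[two-point inequality]\label{lem:two}
For all $y,z\in\RR^n$,
\[
\Phi(z)\ge\Phi(y)+\ip{y-y^+}{w(z)-w(y)}+\tfrac12\nm{\sigma(z)-\sigma(y)}^2+\tfrac\delta2\nm{\nabla f(z)-\nabla f(y)}^2.
\]
\end{lemma}
\begin{proof}
We have $\Phi(y)=f(y)-\frac12\nm{\nabla f(y)}^2+g(y^+)+\frac12\nm{\sigma(y)}^2-F^*$.
Add the inequalities $D_f(z,y)\ge\frac{1+\delta}2\nm{\nabla f(z)-\nabla f(y)}^2$ and $g(z^+)\ge g(y^+)+\ip{\sigma(y)}{z^+-y^+}$, and expand the two squared norms about their values at $y$.
\end{proof}

\begin{lemma}[energy, boundedness and curvature]\label{lem:basic}\;
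\begin{enumerate}
\item $\Delta E_k\le-\frac12(1-\theta_k^2)\nm{d_{k-1}}^2$ for $k\ge1$. If $g\equiv0$, one may subtract a further $\frac12\nm{G_k}^2$.
\item $\nm{x_k-x^*}\le R$ and $\tau_k^2E_k\le10R^2$ for $k\ge0$.
\item $\xi_k\nm{\bar G_k}^2\le c_{k-1}\nm{d_k}^2\le8\ip{\Delta G_k}{d_k}+6\nm{\Delta G_k}^2$ for $k\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Lemma \ref{lem:two} gives $\Delta\Phi_k\le\ip{G_k}{d_k}+\ip{G_k}{\Delta\sigma_k}-\frac12\nm{\Delta\sigma_k}^2$.
The last two terms total at most $\frac12\nm{G_k}^2$, and vanish if $g\equiv0$.
Finally, $2\ip{G_k}{d_k}=\theta_k^2\nm{d_{k-1}}^2-\nm{d_k}^2-\nm{G_k}^2$.

(ii) We use the maximum principle that \cite[Theorem 1]{BCARZ} applies to nonincreasing estimates.
Put $v_{k+1}=x_k+d_k/\alpha_k$ and $U_{k+1}=2\Phi_k/\alpha_k^2+\nm{v_{k+1}-x^*}^2$. By \eqref{eq:prox}, $U_1\le R^2$.
For $k\ge1$ let $a=\alpha_{k-1}$, $b=\alpha_k$ and $\pi=a^2/(b(a^2+b))$.
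Then $(1-b)a^2/b^2\le\pi\le1$ and $y_k=(1-b)x_k+b(\pi v_k+(1-\pi)x_k)$.
Inequality \eqref{eq:prox} at $x=(1-b)x_k+bx^*$ and convexity yield
\[
U_{k+1}\le\pi U_k+(1-\pi)\nm{x_k-x^*}^2.
\]
As $x_{k+1}=(1-b)x_k+bv_{k+1}$, induction gives $U_k\le R^2$ and $\nm{x_k-x^*}\le R$.
Thus $\nm{d_k}\le2\alpha_kR$ and $E_k\le\frac52\alpha_k^2R^2\le10R^2/\tau_k^2$.

(iii) We have $\Delta y_k=d_k+\Delta G_k$, $\ip{\Delta\sigma_k}{d_k}\ge0$ and $\nm{\Delta P_k}^2\le\ip{\Delta P_k}{\Delta y_k}$. Therefore
\[
\ip{\Delta P_k}{\Delta y_k}\le\ip{\Delta G_k}{d_k}+\tfrac12\ip{\Delta P_k}{\Delta y_k}+\tfrac12\nm{\Delta G_k}^2.
\]
Combine this with $c_{k-1}\nm{d_k}^2\le2c_{k-1}\nm{\Delta y_k}^2+2\nm{\Delta G_k}^2\le4\ip{\Delta P_k}{\Delta y_k}+2\nm{\Delta G_k}^2$.
\end{proof}

\section{Stepwise formulation of a multiscale Lyapunov function}\label{sec:step}
The objects in this section belong to the analysis only; the algorithm does not compute them.
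The main result is Proposition \ref{prop:step}.
Its building blocks are aggregated cuts, as in bundle methods \cite{HL}.
A \emph{cut at $k$} is a pair $(p,e)\in\RR^n\times\RR$ such that
\begin{equation}\label{eq:cut}
\Phi(y)\ge\Phi_k-e+\ip p{w(y)-w_k}\qquad(\forall y\in\RR^n).
\end{equation}
Necessarily $e\ge0$. The pairs $(0,\Phi_k)$ and $(G_k,0)$ are cuts at $k$, and so is any convex combination of cuts at $k$.
By Lemma \ref{lem:two}, a cut $(p,e)$ at $k-1$ is \emph{transported} to the cut $(p,e^+)$ at $k$, where
\begin{equation}\label{eq:transport}
e^+=e+\ip{G_k-p}{\Delta w_k}-\tfrac12\nm{\Delta\sigma_k}^2-\tfrac\delta2\nm{\Delta P_k}^2.
\end{equation}
Let $\Lambda\ge2$ be a large absolute constant, fixed in Proposition \ref{prop:step}.

\begin{definition}[configuration]\label{def:conf}
A \emph{configuration at $k$} consists of an \emph{active} cut $(p,e)$ at $k$, with weight $a>0$ and mass $\omega>0$, and finitely many \emph{stored} cuts $(p_l,e_l)$ at $k$, with weights $a_l>0$ and masses $\omega_l>0$. The masses sum to one. Put
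\[
A=\sum_la_l,\qquad\varrho=a+A,\qquad\lambda=\omega/\varrho,\qquad r=\bar G_k-p.
\]
The configuration is \emph{admissible} if $\lambda\ge\max\{\Lambda,1.04\,\tau_k^2\}$. In that case define
\begin{gather*}
K=\frac{\omega\tau_k^2}{\lambda-\tau_k^2},\qquad J=\varrho\tau_k^2\nm r^2,\qquad B=\frac{\sqrt\omega}a,\qquad\Omega(t)=1-\sum_l(\omega_l-a_lt)_+,\\
\Psi=a\Big(1+\frac{0.9\,\tau_k}\lambda\Big)e+\frac\omega2\nm p^2+\frac K2\nm r^2+\sum_l\Big(a_le_l+\frac{\omega_l}2\nm{p_l}^2\Big),\\
\Gamma=1.2\,B+\int_0^\infty\big(\Omega(t)^{-1/2}-1\big)\,dt.
\end{gather*}
\end{definition}
One can think of $\Psi$ as an average of the squared slope of the objective over several time scales.
It will decrease when curvature is observed, in proportion to the weight $a$.
The second potential $\Gamma$ limits how often $a$ can be small. Directly from the definition,
\begin{equation}\label{eq:easy}
J\le2\Psi,\qquad\lambda\le B\le\Gamma,\qquad\tau_ka^{-1/2}\le B.
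\end{equation}

\begin{definition}[advancing a configuration]\label{def:adv}
Take an admissible configuration at $k-1$ and a number $\eta\in[0,1/20]$. Write $\tau=\tau_k$. Primes denote the new configuration at $k$.
\begin{tcolorbox}
\textbf{Trim.} Replace each $a_l$ by $\min\{a_l,\omega_l/\tau\}$, and recompute $A,\varrho,\lambda$. Put $s=\tau/\lambda$ and $u=A/\varrho$.

\textbf{Reweight.} Set $\omega_l'=\omega_l-\tau a_l$, \ $a_l'=a_l$, \ $\omega'=\omega+\tau A$, and
\[a'=a\big(1+s(1.4u-0.8)\big).\]

\textbf{Transport and mix.} Transport every cut by \eqref{eq:transport}. Put
\begin{gather*}
N=G_k-p,\qquad\beta^0=\tau/\lambda',\qquad p^0=p+\beta^0N,\qquad r^0=\bar G_k-p^0,\\
M=\ip N{p^0-(K'/\omega')r^0},\qquad\beta=\beta^0-\operatorname{sign}(M)\,\eta a'\tau/\omega'.
\end{gather*}
The new active cut is $(p',e')=(p+\beta N,(1-\beta)e^+)$.
\end{tcolorbox}
A stored cut whose mass reaches zero is kept until the next trimming, which gives it weight zero and removes it.
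\end{definition}

\begin{proposition}[stepwise Lyapunov inequalities]\label{prop:step}
If the absolute constant $\Lambda$ is large enough, the new configuration is admissible, and
\begin{equation}\label{eq:slow}
0\le\beta\le\min\{\tfrac12,2/\tau_k\},\qquad|a'/a-1|\le\min\{\tfrac12,2/\tau_{k-1}\}.
\end{equation}
Moreover, with $\zeta=N-\Delta\sigma_k$, and with $\Gamma,\Psi,J$ evaluated before trimming,
\begin{align}
\Gamma'&\le\Gamma+\tau-\frac{\tau B'}{50\lambda'},\label{eq:Gamma}\\
\Psi'&\le\Psi-\frac{a'}2\big(\nm\zeta^2+\delta\nm{\Delta P_k}^2\big)-\frac{1-\theta_k}{12}J-\frac{a'\tau e'}{20\lambda'}-\eta a'\tau|M|+13\eta^2a'\nm N^2,\label{eq:Psi}
\end{align}
\begin{equation}\label{eq:S}
a'\tau|\ip N{\bar G_k}|\le a'\tau|M|+39a'\nm N^2+13J'.
\end{equation}
\end{proposition}
\begin{proof}
Write $\tau_-=\tau_{k-1}$. Trimming lowers $\varrho$, so it preserves admissibility.
The derivative of $K=\varrho\tau_-^2/(1-\varrho\tau_-^2/\omega)$ in $\varrho$ is at least $\tau_-^2$. Hence trimming lowers $\Psi$ by at least half as much as it lowers $J$, and it suffices to prove \eqref{eq:Psi} with the trimmed values.
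Below, all unprimed quantities except $\Omega$ and $\Gamma$ are trimmed.
We have $s\le1.4\min\{1/\tau_-,\Lambda^{-1/2}\}$. The terms $\mathcal O(s)$ have absolute constants, and we choose $\Lambda$ to make them as small as required.

\emph{Step 1: admissibility.}
Since $\omega'=\omega(1+su)$ and $\varrho'=\varrho(1+s(1-u)(1.4u-0.8))$,
\begin{equation}\label{eq:lam}
\lambda'-\lambda=\tau\big(0.8-1.2u+1.4u^2+\mathcal O(s)\big)\ge0.54\,\tau,
\end{equation}
because the quadratic has minimum $19/35>0.54$.
If $\tau\ge26$, Lemma \ref{lem:scalar}(ii) gives $1.04(\tau^2-\tau_-^2)\le0.52(\tau+1)\le0.54\tau$. If $\tau<26$, then $\lambda'\ge\Lambda\ge1.04\tau^2$.
This proves admissibility, and so $K'/\omega'\le25$.
Also $|\beta-\beta^0|\le\beta^0/20$ and $\beta^0\le\min\{s,1/\tau\}$, and \eqref{eq:slow} follows.

\emph{Step 2: proof of \eqref{eq:Gamma}.}
We have $\Omega'(t)=\Omega(t+\tau)$, and $\Omega\le\omega'$ on $[0,\tau]$.
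So the integral in $\Gamma$ increases by at most $\tau-\tau/\sqrt{\omega'}=\tau-Bs(1-u+\mathcal O(s))$.
Moreover, $B'-B=Bs(0.8-0.9u+\mathcal O(s))$. Therefore
\[
\Gamma'-\Gamma\le\tau-Bs\big(0.04+0.08u+\mathcal O(s)\big).
\]
It remains to note that $\tau B'/\lambda'=Bs(1+\mathcal O(s))$.

\emph{Step 3: the change of $\Psi$.}
By \eqref{eq:avg}, $\tau\bar G_k=\tau p+(\tau-1)r+N$. Hence $\Delta w_k=-\tau p-z$, where $z=(\tau-1)r+\zeta$.
Let $X=e^+-e$ be the increment \eqref{eq:transport} of the active cut, that is,
\[
X=-\tau\ip Np-(\tau-1)\ip Nr-\tfrac12\nm N^2-\tfrac12\big(\nm\zeta^2+\delta\nm{\Delta P_k}^2\big).
\]
For a stored cut,
\begin{align*}
e_l^+-e_l&=X+\tfrac\tau2\big(\nm{p_l}^2-\nm p^2\big)-\tfrac\tau2\nm{p-p_l}^2-\ip{p-p_l}z\\
&\le X+\tfrac\tau2\big(\nm{p_l}^2-\nm p^2\big)+\tfrac{\tau-1}2\nm r^2+\tfrac12\nm\zeta^2,
\end{align*}
where we used $\nm z^2/\tau\le(\tau-1)\nm r^2+\nm\zeta^2$.
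After multiplication by $a_l$, the second term cancels against the transfer of mass $\tau a_l$ from $p_l$ to $p$.

For the active cut, $a'\le a(1+0.6s)\le a(1+0.9\tau_-/\lambda)$ and $(1+0.9\beta^0)(1-\beta)\le1-\beta^0/20$.
So the first term of $\Psi$ increases by at most $a'X-a'\beta^0e'/20$.

Put $\vartheta=\tau^2/\lambda'$. Then $K'=\varrho'\tau^2/(1-\vartheta)$ and $\tau r^0=(\tau-1)r+(1-\vartheta)N$. Expanding,
\begin{align*}
\tfrac{\omega'}2\big(\nm{p^0}^2-\nm p^2\big)&=\varrho'\tau\ip Np+\tfrac{\varrho'\vartheta}2\nm N^2,\\
\tfrac{K'}2\nm{r^0}^2&=\frac{\omega'(\tau-1)^2}{2(\lambda'-\tau^2)}\nm r^2+\varrho'(\tau-1)\ip Nr+\tfrac{\varrho'(1-\vartheta)}2\nm N^2.
\end{align*}
The terms containing $N$ cancel the first three terms of $\varrho'X=(a'+A)X$.
Replacing $(p^0,r^0)$ by $(p',r')$ then adds exactly
\[
(\beta-\beta^0)\omega'M+\tfrac12(\beta-\beta^0)^2(\omega'+K')\nm N^2\le-\eta a'\tau|M|+13\eta^2a'\nm N^2.
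\]
Since $\varrho'-A=a'$, these estimates add up to \eqref{eq:Psi} with $\frac12Z\nm r^2$ in place of $\frac{1-\theta_k}{12}J$, where
\[
Z=K-\frac{\omega'(\tau-1)^2}{\lambda'-\tau^2}-A(\tau-1).
\]

\emph{Step 4: the coefficient $Z$.}
Let $Y=\lambda-\tau_-^2\ge\lambda/26$. By \eqref{eq:lam} and Lemma \ref{lem:scalar}(ii), $\lambda'-\tau^2\ge Y-\frac12$ and $\tau(\tau-1)+Y\le\lambda$.
Using $A\le\omega/\lambda$ and $\omega'\le\omega(1+\tau/\lambda)$, we get
\[
K-Z\le\frac\omega Y(\tau-1)\Big(\tau-1+\frac{\tau(\tau-1)+Y}\lambda+\mathcal O(s)\Big)\le\frac\omega Y(\tau-1)\big(\tau+\tfrac14\big).
\]
Now $K=\omega\tau_-^2/Y$ and $\omega/Y\ge\varrho$. By Lemma \ref{lem:scalar}(ii) and $\tau-1=\theta_k\tau_-$,
\[
\tau_-^2-(\tau-1)(\tau+\tfrac14)=\tfrac16\big[\tau_-^2-(\tau-1)^2\big]+\tfrac56\big[\tau_-^2-(\tau-1)(\tau+\tfrac12)\big]\ge\tfrac16(1-\theta_k)\tau_-^2.
\]
Thus $Z\ge\frac16(1-\theta_k)\varrho\tau_-^2$, which completes \eqref{eq:Psi}.

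\emph{Step 5: proof of \eqref{eq:S}.}
We have $\ip N{\bar G_k}=M+(1+K'/\omega')\ip N{r^0}$ and $\tau\nm{r^0}\le\tau\nm{r'}+\nm N$. Apply Young's inequality.
\end{proof}

Advancing always increases the scale $\lambda$. The next operation lowers it when $\tau_k$ has fallen far behind.

\begin{lemma}[splitting]\label{lem:split}
Suppose that a configuration at $k$ has $\lambda\ge10^6\Lambda\tau_k^2$.
\emph{Split} it as follows: store a copy of the active cut with weight $0.96a$ and mass $(1-10^{-6})\omega$, and replace $(a,\omega)$ by $(a/50,10^{-6}\omega)$.
The result is admissible, and
\[
\Psi'\le\Psi+J,\qquad J'\ge0.98J,\qquad\Gamma'\le\Gamma-B/12.
\]
\end{lemma}
\begin{proof}
We have $0.98\varrho\le\varrho'\le\varrho$, so $\lambda'\ge\Lambda\tau_k^2$ and $K'\le2\varrho\tau_k^2$.
The total coefficient of the two copies of $e$ in $\Psi'$ is at most $0.96a+2a/50=a$.
This proves everything except the bound on $\Gamma'$.
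Put $\hat a=0.96a$. Then $\Omega'(t)\ge\Omega(t)-(\omega-\hat at)_+$ and $\Omega\ge\omega$.
By convexity of $x\mapsto x^{-1/2}$, the integral in $\Gamma$ increases by at most
\[
\int_0^{\omega/\hat a}\big((\hat at)^{-1/2}-\omega^{-1/2}\big)\,dt=B/0.96.
\]
Finally, $B'=B/20$ and $1/0.96+0.06-1.2<-1/12$.
\end{proof}

\section{Free R-WAPG and its convergence rates}\label{sec:rate}
We now count the iterations needed to halve the energy.
\begin{definition}[phase]
An \emph{$(\eps,T)$-phase} is a set of indices $\{i,\ldots,j\}$ on which
\[
\eps<E_k\le2\eps,\qquad\tau_k^2\le T,\qquad\nm{x_{k+1}-x^*}^2\le\eps T.
\]
\end{definition}

\begin{lemma}[total step size]\label{lem:flow}
In an $(\eps,T)$-phase, $\sum_{k=i+1}^j\tau_k\lesssim T$.
\end{lemma}
\begin{proof}
We use a finite-horizon version of the weights of Attouch and Cabot \cite{AC}: $\ell_j=1$ and $\ell_{k-1}=1+\theta_k\ell_k$.
By Lemma \ref{lem:scalar}(i) and backward induction, $\ell_k\le1/\alpha_k\le2\tau_k$.
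With $H_k=\frac12\nm{x_{k+1}-x^*}^2$, inequality \eqref{eq:prox} at $x=x^*$ gives $\Phi_k\le\theta_k\Delta H_{k-1}-\Delta H_k+\nm{d_{k-1}}^2$.
Multiplying by $\ell_k$ and summing, we obtain
\[
\eps\sum_{k=i+1}^j\ell_k\le\sum_{k=i+1}^j\ell_kE_k\le(\ell_i-1)\Delta H_i+H_i+4\sum_{k=i}^j\tau_k\nm{d_k}^2.
\]
Here $\ell_i\le2\sqrt T$ and $\Delta H_i\le\ip{x_{i+1}-x^*}{d_i}\le2\eps\sqrt T$.
The last sum is at most $T\sum_{k\ge i}\nm{d_k}^2/\tau_k\lesssim\eps T$, by Lemmas \ref{lem:scalar}(ii) and \ref{lem:basic}(i).
Hence $\sum\ell_k\lesssim T$.
Finally, $\tau_k-\ell_k=(\ell_{k-1}-1)\tau_{k-1}-(\ell_k-1)\tau_k$ telescopes to $(\ell_i-1)\tau_i\le2T$.
\end{proof}

\begin{proposition}[curvature budget]\label{prop:budget}
In an $(\eps,T)$-phase with $j\ge i+3$, there are weights $a_k>0$ such that
\[
\sum_{k=i+2}^{j-1}a_k\xi_k\lesssim1,\qquad
\sum_{k=i+2}^{j-1}\Big(a_k^{-1/2}+\tau_k\big|a_{k+1}^{-1/2}-a_k^{-1/2}\big|\Big)\lesssim T.
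\]
\end{proposition}
\begin{proof}
Start at $i$ with no stored cuts and with the active cut $(0,\Phi_i)$, of mass $1$ and weight $1/(\Lambda T)$.
This configuration is admissible, with $\Psi_i\lesssim\eps/T$ and $\Gamma_i\lesssim T$.
Advance it to $k=i+1,\ldots,j$. Use a small constant $\eta>0$, chosen below, except that $\eta=0$ in the last advance.
A subscript $k$ denotes a value produced by the advance to $k$.
For $i<k<j$, split the configuration before the next advance if and only if
\begin{equation}\label{eq:rule}
\lambda_k\ge10^6\Lambda\tau_k^2\qquad\text{and}\qquad J_k\le\eps B_k/T^2.
\end{equation}
Let $\mathcal S$ be the set of these indices. In all cases $a_k/100\le a_{k+1}\le2a_k$.
Splitting does not change the active cut, so for $k\ge i+2$,
\begin{equation}\label{eq:dG}
\Delta G_k=N_k-(1-\beta_{k-1})N_{k-1},\qquad\Delta P_k=\zeta_k-(1-\beta_{k-1})N_{k-1}.
\end{equation}
Sums and maxima without a stated range are over $i<k<j$. We often use $1/\tau_k\lesssim1-\theta_{k+1}$.

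\emph{Step 1: summing the inequalities for $\Gamma$.}
By \eqref{eq:Gamma} and Lemmas \ref{lem:split} and \ref{lem:flow},
\begin{equation}\label{eq:W}
\max B_k+\sum\frac{\tau_kB_k}{\lambda_k}+\sum_{k\in\mathcal S}B_k\lesssim T.
\end{equation}
In particular $\lambda_k\lesssim T$, and all the splits together raise $\Psi$ by at most $\sum_{k\in\mathcal S}J_k\lesssim\eps/T$.

\emph{Step 2: summing the inequalities for $\Psi$.}
We claim that
\[
\sum a_k\nm{N_k}^2\lesssim\sum_{k=i+1}^ja_k\big(\nm{\zeta_k}^2+\delta\nm{\Delta P_k}^2\big),
\]
with a constant independent of $\eta$.
If $g\equiv0$, then $\zeta_k=N_k$. If $\delta>0$, then \eqref{eq:dG} gives $\nm{N_k}\le2\nm{\zeta_{k+1}}+2\nm{\Delta P_{k+1}}$. This proves the claim.
We can therefore fix $\eta>0$, depending only on $\delta$, so that the sum of the last terms in \eqref{eq:Psi} is at most half the sum of the terms $\frac{a_k}2(\nm{\zeta_k}^2+\delta\nm{\Delta P_k}^2)$.
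Since $\Psi_j\ge0$, summation gives
\begin{equation}\label{eq:D}
\sum\Big(a_k\nm{N_k}^2+(1-\theta_{k+1})J_k+\frac{a_k\tau_ke_k}T+a_k\tau_k|M_k|\Big)\lesssim\frac\eps T.
\end{equation}
Partial sums of \eqref{eq:Psi} now also give $\max J_k\le2\max\Psi_k\lesssim\eps/T$.

\emph{Step 3: the bound on the weights.}
If the first condition in \eqref{eq:rule} fails, then $B_k/\tau_k\lesssim\tau_kB_k/\lambda_k$.
If the second fails, then $B_k/\tau_k\lesssim(T^2/\eps)(1-\theta_{k+1})J_k$.
Otherwise $k\in\mathcal S$. By \eqref{eq:easy}, \eqref{eq:W} and \eqref{eq:D},
\[
\sum a_k^{-1/2}\le\sum B_k/\tau_k\lesssim T.
\]
The quantity $\tau_k|a_{k+1}^{-1/2}-a_k^{-1/2}|$ is $\lesssim a_k^{-1/2}$ for $k\notin\mathcal S$, by \eqref{eq:slow}. It is $\lesssim B_k$ for $k\in\mathcal S$, by \eqref{eq:easy}. This proves the second assertion.

\emph{Step 4: the bound on the curvature.}
Lemma \ref{lem:two} with $y=x^*$ gives $\nm{\sigma_k-\sigma(x^*)}^2\le2\Phi_k\le4\eps$, so $\nm{w_k-w(x^*)}\le3\sqrt{\eps T}$.
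Evaluating \eqref{eq:cut} at $x^*$, we find
\[
\eps<E_k\le e_k+3\sqrt{\eps T}\nm{p_k}+\tfrac T2\nm{\bar G_k}^2,
\qquad\text{hence}\qquad
\frac\eps T\lesssim\frac{e_k}T+\nm{r_k}^2+\nm{\bar G_k}^2.
\]
Multiply by $a_k\xi_k$ and sum over $i+2\le k\le j-1$.
Since $\xi_k\le\tau_k$, the first two terms are controlled by \eqref{eq:D}.
By Lemma \ref{lem:basic}(iii), \eqref{eq:dG} and \eqref{eq:D}, it remains to prove
\begin{equation}\label{eq:goal}
\sum_{k=i+2}^{j-1}a_k\ip{\Delta G_k}{d_k}\lesssim\frac\eps T.
\end{equation}
Put $S_k=\ip{N_k}{\bar G_k}$. From \eqref{eq:dG} and $\tau_k\Delta\bar G_k=N_k-r_{k-1}$,
\[
\ip{\Delta G_k}{d_k}=-\tau_kS_k+(1-\beta_{k-1})\big(\tau_kS_{k-1}+\ip{N_{k-1}}{N_k-r_{k-1}}\big).
\]
The last inner product is again controlled by \eqref{eq:D}.
For $i+2\le k\le j-2$, the coefficient of $S_k$ in \eqref{eq:goal} is $a_{k+1}(1-\beta_k)\tau_{k+1}-a_k\tau_k$.
If also $k\notin\mathcal S$, each of $a_{k+1}/a_k$, $1-\beta_k$ and $\tau_{k+1}/\tau_k$ equals $1+\mathcal O(1-\theta_{k+1})$, so this coefficient is $\mathcal O((1-\theta_{k+1})a_k\tau_k)$.
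For $k\in\mathcal S\cup\{i+1,j-1\}$, the coefficient is $\mathcal O(a_k\tau_k)$.
By \eqref{eq:S}, the terms $S_k$ therefore contribute at most a constant times
\[
\sum\big(a_k\tau_k|M_k|+a_k\nm{N_k}^2+(1-\theta_{k+1})J_k\big)+\sum_{k\in\mathcal S}J_k+\max J_k\lesssim\frac\eps T.\qedhere
\]
\end{proof}

\begin{proposition}[length of a phase]\label{prop:length}
An $(\eps,T)$-phase has $\lesssim T^{2/3}$ indices.
\end{proposition}
\begin{proof}
As $T\ge1$, we may assume $j\ge i+3$. With the weights of Proposition \ref{prop:budget}, put $\psi_k=(1-T^{-1/3}a_k^{-1/2})_+$. Then
\[
\psi_k\le T^{2/3}a_k,\qquad1-\psi_k\le T^{-1/3}a_k^{-1/2},\qquad|\Delta\psi_{k+1}|\le T^{-1/3}\big|a_{k+1}^{-1/2}-a_k^{-1/2}\big|.
\]
By Lemma \ref{lem:scalar}(iii), $1\le(1-\psi_k)+\psi_k\Delta h_k+504\psi_k\xi_k$. Summing by parts over $i+2\le k\le j-1$,
\[
j-i-2\le\sum(1-\psi_k)+42\sqrt T+42\sum\tau_k|\Delta\psi_{k+1}|+504\,T^{2/3}\sum a_k\xi_k\lesssim T^{2/3}.\qedhere
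\]
\end{proof}

We arrive at the upper bound.
\begin{theorem}[Free R-WAPG convergence]\label{thm:upper}
Under Assumption \ref{ass}, there is a constant $C$ depending only on $\delta$ such that, for all $k\ge1$,
\[
F(x_k)-F^*\le\frac{CL\nm{x_0-x^*}^2}{k^{3/2}}\exp\Big(-\frac kC\Big(\frac\mu L\Big)^{2/3}\Big).
\]
\end{theorem}
\begin{proof}
The energy is nonincreasing. By Lemma \ref{lem:basic}(ii), any finite run of indices with $\eps<E_k\le2\eps$ is a phase with $T=10R^2/\eps$.
Summing Proposition \ref{prop:length} over the levels $\eps,2\eps,4\eps,\ldots$ shows that $E_k>\eps$ for $\lesssim(R^2/\eps)^{2/3}$ indices. Hence
\begin{equation}\label{eq:sub}
E_k\lesssim R^2(k+1)^{-3/2}.
\end{equation}
If $\mu>0$, then $\tau_k^2\le4/\alpha_k^2\le8/\mu$ and $\nm{x_{k+1}-x^*}^2\le2E_k/\mu$. So the same runs are phases with $T=8/\mu$.
Starting from any index, the energy is thus halved within $\lesssim\mu^{-2/3}$ iterations.
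Use \eqref{eq:sub} at $\lfloor(k-1)/2\rfloor$, repeated halving up to $k-1$, and $F(x_k)-F^*\le E_{k-1}$.
\end{proof}
\begin{remark}
Proposition \ref{prop:budget} holds for every sequence of estimates $q_k\in[0,1]$.
The update rule enters the count only through Lemma \ref{lem:scalar}(iii), which needs just $q_{k+1}\le(q_k+c_k)/2$.
Theorem \ref{thm:upper} therefore covers every estimator with $\mu/2\le q_{k+1}\le(q_k+c_k)/2$, such as the running minimum of the $c_k$.
\end{remark}

\section{The convergence rates are tight}\label{sec:lower}
We construct a function of modulus about $\gamma^3$ on which every measurement $c_k$ equals $\gamma^2$.
The gradients consist of a slowly decaying drift and short pulses in new coordinates.
Introducing one coordinate per iteration is familiar from oracle lower bounds \cite{Nes,DT}; here the pulses serve to mislead the estimator.

We use the interpolation theorem of Taylor et al.\ \cite[Theorem 4]{THG}.
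For $0\le\mu<L_f$, finitely many triples $(y_s,G_s,f_s)$ are points, gradients and values of an $L_f$-smooth, $\mu$-strongly convex function if and only if, for all $s,t$,
\begin{equation}\label{eq:interp}
f_t-f_s-\ip{G_s}{y_t-y_s}\ge\frac{\nm{G_t-G_s}^2}{2L_f}+\frac{\mu}{2(1-\mu/L_f)}\Big\Vert y_t-y_s-\frac{G_t-G_s}{L_f}\Big\Vert^2.
\end{equation}

\begin{theorem}[matching lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property.
For every $m\ge1$ and $0\le\mu\le L/C$, there are an $(L/2)$-smooth, $\mu$-strongly convex $f$ on $\RR^{m+1}$ with a unique minimizer $x^*$, and a point $x_0\ne x^*$, such that Free R-WAPG with $g\equiv0$ satisfies
\[
f(x_m)-f(x^*)\ge\frac{L\nm{x_0-x^*}^2}{Cm^{3/2}}\exp\Big(-Cm\Big(\frac\mu L\Big)^{2/3}\Big).
\]
\end{theorem}
\begin{proof}
Fix $\nu=10^4$. Let $0<\gamma\le\gamma_0$, where $\gamma_0$ is a sufficiently small absolute constant, and put $\rho=1-\nu^2\gamma^2$.

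\emph{Step 1: the trajectory.}
Generate $q_k,\alpha_k,\theta_k,\tau_k$ from $c_k\equiv\gamma^2$, and write $\ell_k=1/\alpha_k$.
The $q_k$ decrease to $\gamma^2$, and by induction $q_k\le\alpha_{k+1}^2\le\alpha_k^2$. Together with Lemma \ref{lem:scalar}, this gives
\begin{equation}\label{eq:ell}
0\le\Delta\ell_k\le1,\qquad1\le\ell_k\le1/\gamma,\qquad1-2/\ell_{k-1}\le\theta_k\le1-0.3\gamma\le\rho.
\end{equation}
Take orthonormal vectors $\mathbf u,\mathbf e_0,\mathbf e_1,\ldots$ in a Hilbert space, and prescribe
\[
G_k=\rho^k\mathbf u+\sum_{i=k-\nu+1}^kb_i\mathbf e_i,\qquad b_i=\frac{\gamma\ell_i\rho^i}{20}\quad(i\ge0),\qquad b_i=0\quad(i<0).
\]
Starting from $x_0=y_0=0$, define $x_{k+1}=y_k-G_k$ and $y_{k+1}=x_{k+1}+\theta_{k+1}d_k$.
With $W_{kj}=\theta_{j+1}\cdots\theta_k\le\rho^{k-j}$ and $W_{kk}=1$, we have
\[
-d_k=v_k\mathbf u+\sum_{i=0}^kV_{ki}\mathbf e_i,\qquad v_k=\sum_{j=0}^kW_{kj}\rho^j,\qquad V_{ki}=b_i\sum_{j=i}^{\min\{k,i+\nu-1\}}W_{kj}.
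\]
Set $V_{ki}=0$ for other $i$.
Since $v_k=\rho^k+\theta_kv_{k-1}$ and $(1-\rho)\tau_k=\mathcal O(\gamma)$, induction gives $\tau_k\rho^k\le v_k\le2\tau_k\rho^k$. Thus $\frac12\ell_k\rho^k\le v_k\le4\ell_k\rho^k$.
By Cauchy--Schwarz,
\[
\sum_iV_{ki}^2\le\nu^2\gamma^2\ell_k^2\sum_j(W_{kj}\rho^j)^2\le\nu^2\gamma^2\ell_k^2\rho^kv_k=\mathcal O(\gamma)\,\ell_k^2\rho^{2k}.
\]
Hence $\frac14\ell_k^2\rho^{2k}\le\nm{d_k}^2\le17\ell_k^2\rho^{2k}$.
Put $U_k=\gamma^2\ell_k^2\rho^{2k}=400b_k^2$. Then $b_{k-\nu}^2\le2b_k^2$ and $\nm{\Delta G_k}^2\le4b_k^2$.
Since $\Delta y_k=d_k+\Delta G_k$, it follows that
\begin{equation}\label{eq:Dk}
D_k:=\tfrac{\gamma^2}2\nm{\Delta y_k}^2-\tfrac12\nm{\Delta G_k}^2\in[U_k/10,\ 9U_k].
\end{equation}

\emph{Step 2: monotonicity.}
We claim that $H_{lk}:=\ip{\Delta G_l}{d_k}$ satisfies, for all $k,l\ge1$,
\begin{equation}\label{eq:H}
H_{lk}\ge\tfrac14\nu^2\gamma^2\ell_k\rho^{k+l},\qquad H_{kk}\ge10U_k.
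\end{equation}
Indeed, $H_{lk}=\nu^2\gamma^2\rho^{l-1}v_k+b_{l-\nu}V_{k,l-\nu}-b_lV_{kl}$, and the first term is at least $\frac12\nu^2\gamma^2\ell_k\rho^{k+l}$.
The last term vanishes for $l>k$. For $l\le j\le k$, we have
\begin{equation}\label{eq:shift}
b_{l-\nu}^2W_{k,j-\nu}\ge(1-6\nu/\ell_l)\,b_l^2W_{kj},
\end{equation}
where the left side is zero if $l<\nu$.
This is trivial if $\ell_l\le6\nu$. Otherwise $l\ge\nu$, and \eqref{eq:ell} gives $b_{l-\nu}/b_l\ge1-\nu/\ell_l$ and $\theta_{j-\nu+1}\cdots\theta_j\ge1-4\nu/\ell_l$, which imply \eqref{eq:shift}.
Summing over $l\le j\le\min\{k,l+\nu-1\}$,
\[
b_lV_{kl}-b_{l-\nu}V_{k,l-\nu}\le\frac{6\nu^2}{\ell_l}b_l^2\rho^{k-l-\nu}\le\tfrac14\nu^2\gamma^2\ell_k\rho^{k+l}.
\]
This proves the first part of \eqref{eq:H}, and also the second when $\ell_k\le\nu^2/40$.
If $\ell_k>\nu^2/40$, then \eqref{eq:shift} with $l=j=k$ gives
$H_{kk}\ge\nu b_{k-\nu}^2W_{k,k-\nu}-b_k^2\ge(\nu/2-1)b_k^2\ge10U_k$.

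\emph{Step 3: interpolation.}
Define $\varphi_0=0$, $\Delta\varphi_k=\ip{G_{k-1}}{d_k}+D_k$ and $f_k=\varphi_k+\frac12\nm{G_k}^2$.
The left side of \eqref{eq:interp} equals $I_{ts}+\frac12\nm{G_t-G_s}^2$, where $I_{ts}=\varphi_t-\varphi_s-\ip{G_s}{x_{t+1}-x_{s+1}}$.
For $s<t$, with $k,l$ ranging over $\{s+1,\ldots,t\}$,
\[
I_{ts}=\sum_kD_k+\sum_{l<k}H_{lk},\qquad I_{st}=\sum_k(H_{kk}-D_k)+\sum_{l>k}H_{lk}.
\]
Put $\Sigma=\sum_{k,l}\min\{\ell_k,\ell_l\}\rho^{k+l}$. By \eqref{eq:Dk} and \eqref{eq:H}, both $I_{ts}$ and $I_{st}$ are at least $\frac1{20}(\sum_kU_k+\gamma^2\Sigma)$.
Since $\min\{\ell_k,\ell_l\}\ge\max\{1,\gamma\ell_k\ell_l\}$,
\[
\nm{G_t-G_s}^2\le\nu^4\gamma^4\rho^{-2}\Sigma+\tfrac3{400}\sum_kU_k,\qquad\nm{x_{t+1}-x_{s+1}}^2\le17\Sigma/\gamma.
\]
With $\mu_\gamma=\gamma^3/1400$, we conclude that
\[
\min\{I_{ts},I_{st}\}\ge2\nm{G_t-G_s}^2+2\mu_\gamma\nm{x_{t+1}-x_{s+1}}^2.
\]
As $y_k=x_{k+1}+G_k$, this implies \eqref{eq:interp} with $L_f=1/2$ and modulus $\mu_\gamma$.

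The triples $(y_k,G_k,f_k)$ have summable increments, so they converge to some $(x^*,0,f^*)$, and \eqref{eq:interp} passes to the limit.
Interpolate this limit and the triples with $k<m$. They lie in a subspace of dimension $m+1$.
The resulting $f$ has minimizer $x^*$, and $D_f(y_k,y_{k-1})=\frac{\gamma^2}2\nm{\Delta y_k}^2$ for $1\le k<m$, by \eqref{eq:Dk}.
By induction, Free R-WAPG applied to $f$ measures $c_{k-1}=\gamma^2$ at these steps and generates exactly $x_0,\ldots,x_m$.

\emph{Step 4: the gap.}
We have $0<R\le\sum_{k\ge0}\nm{d_k}\le5\sum_{k\ge0}\ell_k\rho^k$.
Since $\ell_k$ is nondecreasing, $\nm{x_m-x^*}\ge\sum_{k\ge m}v_k\ge\rho^mR/10$. Therefore
\[
f(x_m)-f(x^*)\ge\frac{\mu_\gamma}{200}(1-\nu^2\gamma^2)^{2m}R^2.
\]
Choose $\gamma=\max\{(1400\mu)^{1/3},\gamma_0m^{-1/2}\}$.
\end{proof}
\begin{remark}
In this example the estimates $q_k$ decrease geometrically to a limit, and all the measurements agree. A stable estimate is therefore no evidence that the momentum is well tuned.
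\end{remark}

\section{Free R-WAPG on convex quadratics}\label{sec:quad}
Quadratic objectives have a second energy, obtained by weighting with the Hessian, and it controls the measured curvature directly.

\begin{theorem}[full acceleration on quadratics]\label{thm:quad}
Let $g\equiv0$ and $f(x)=\frac12\ip{x-x^*}{Q(x-x^*)}$ with $0\preceq Q\preceq LI$.
Let $\mu_+$ be the smallest nonzero eigenvalue of $Q$. For an absolute constant $C$ and all $k\ge0$,
\[
\nm{\nabla f(x_k)}\le C\exp\big(-k\sqrt{\mu_+/L}\,/C\big)\nm{\nabla f(x_0)}.
\]
\end{theorem}
\begin{proof}
All steps lie in the range of $Q$. Hence $\alpha_k^2\ge\mu_+/2$ and $\tau_k\le\bar\tau:=\sqrt{8/\mu_+}$.
The points $Q^{1/2}(x_k-x^*)$ and $Q^{1/2}(y_k-x^*)$ follow the same recursion, with the same $\theta_k$, for the objective $\frac12\ip x{Qx}$.
Denote their quantities by tildes. Thus $\tilde G_k=Q^{1/2}G_k$, $\tilde d_k=Q^{1/2}d_k$ and $\tilde\Phi_k=\frac12\ip{G_k}{(I-Q)G_k}$.

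For this sequence, start from the cut $(\tilde G_0,0)$. At each step transport it, and mix it with $(\tilde G_k,0)$ in proportion $1/\tau_k$.
By \eqref{eq:avg} and \eqref{eq:transport}, this gives cuts $(Q^{1/2}\bar G_k,e_k)$ with
\[
\tau_ke_k\le(\tau_k-1)\Big(e_{k-1}-\tfrac12\nm{\tilde d_k}^2+\frac{\tau_k^2}{2\tau_{k-1}^2}\nm{\tilde d_{k-1}}^2\Big).
\]
By Lemma \ref{lem:scalar}(ii), $Z_k=\tau_ke_k+\frac{\tau_k-1}2\nm{\tilde d_k}^2$ satisfies $\Delta Z_k\le\nm{\tilde d_{k-1}}^2-(1-\theta_k)\tau_{k-1}e_{k-1}$.
Put $V_k=\tilde E_k+Z_k/(10\bar\tau)$. Lemma \ref{lem:basic}(i) then gives
\begin{equation}\label{eq:V}
V_{k-1}-V_k\ge\tfrac12\nm{\tilde G_k}^2+(1-\theta_k)\Big(\tfrac13\nm{\tilde d_{k-1}}^2+\frac{\tau_{k-1}e_{k-1}}{10\bar\tau}\Big).
\end{equation}

Evaluating \eqref{eq:cut} at a point with gradient $Q^{1/2}\bar G_k$ yields $2e_k\ge\ip{G_k-\bar G_k}{(I-Q)(G_k-\bar G_k)}$. Consequently,
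\[
V_k\lesssim\nm{\bar G_k}^2+e_k+\nm{\tilde d_k}^2+\nm{\tilde G_k}^2.
\]
Since $d_k=(I-Q)\Delta y_k$, we also have
\[
\xi_k\nm{\bar G_k}^2\le c_{k-1}\nm{\Delta y_k}^2=\nm{Q^{1/2}\Delta y_k}^2=\nm{\theta_k\tilde d_{k-1}-\tilde G_{k-1}}^2.
\]
These two bounds, Lemma \ref{lem:scalar}(ii), (iv) and \eqref{eq:V} give $\xi_kV_k\lesssim\bar\tau(V_{k-2}-V_{k+1})$ for $k\ge2$.
By Lemma \ref{lem:scalar}(iii), the sum of $m$ consecutive $\xi_k$ is at least $(m-42\bar\tau)/504$.
As $V_k$ is nonincreasing, it is halved every $\mathcal O(\bar\tau)$ iterations.
Finally, $V_0=\frac12\nm{\nabla f(x_0)}^2$ and $\nm{\nabla f(x_{k+1})}^2=\nm{(I-Q)G_k}^2\le2V_k$.
\end{proof}

\section{Discussions}\label{sec:disc}
Theorems \ref{thm:upper} and \ref{thm:lower} answer the question of Li and Wang for a valid fixed step size: the exact orders of Free R-WAPG are $k^{-3/2}$ and $\kappa^{2/3}$.
Curvature measurements alone thus give a global acceleration, with no restart, progress test or knowledge of $F^*$. For this method they give the optimal acceleration on quadratics, but not in general.

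Three questions remain.
First, we have not analyzed runs in which backtracking accepts a constant below $L_f$.
Second, for $g\not\equiv0$ the constant in Theorem \ref{thm:upper} depends on the margin $\delta>0$. The margin is used only in Step 2 of Proposition \ref{prop:budget}, and we do not know whether it can be removed.
Third, the dimension in Theorem \ref{thm:lower} grows with the number of iterations, and the exponent may be smaller in a fixed dimension.

\begin{thebibliography}{99}
\bibitem{AC} H.~Attouch and A.~Cabot, \emph{Convergence rates of inertial forward-backward algorithms}, SIAM J. Optim., 28 (2018), pp.~849--874.
\bibitem{ACDLR} J.-F.~Aujol, L.~Calatroni, C.~Dossal, H.~Labarri\`ere, and A.~Rondepierre, \emph{Parameter-free FISTA by adaptive restart and backtracking}, SIAM J. Optim., 34 (2024), pp.~3259--3285.
\bibitem{BTA} M.~Barr\'e, A.~Taylor, and A.~d'Aspremont, \emph{Complexity guarantees for Polyak steps with momentum}, in Conference on Learning Theory, 2020; arXiv:2002.00915.
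\bibitem{BCARZ} E.~Benedetti, C.~Castera, J.-F.~Aujol, S.~Rebegoldi, and L.~Zanni, \emph{Single-loop adaptive algorithm for convex and strongly convex optimization with anytime guarantees}, arXiv:2612.34960, 2026.
\bibitem{CLW} J.~V.~Cavalcanti, L.~Lessard, and A.~C.~Wilson, \emph{Adaptive acceleration without strong convexity priors or restarts}, arXiv:2506.13033, 2025.
\bibitem{DT} Y.~Drori and A.~Taylor, \emph{On the oracle complexity of smooth strongly convex minimization}, J. Complexity, 68 (2022); arXiv:2101.09740.
\bibitem{HL} J.-B.~Hiriart-Urruty and C.~Lemar\'echal, \emph{Convex Analysis and Minimization Algorithms II}, Springer, 1993.
\bibitem{KVDG} I.~Kuruzov, A.~Vyguzov, I.~Dorofeev, and A.~Gasnikov, \emph{Universal restart-free proximal acceleration with upper and lower curvature adaptation}, arXiv:2611.41731, 2026.
\bibitem{LW} H.~Li and X.~Wang, \emph{Relaxed weak accelerated proximal gradient method: a unified framework for Nesterov's accelerations}, arXiv:2504.06568, 2025.
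\bibitem{MM} Y.~Malitsky and K.~Mishchenko, \emph{Adaptive gradient descent without descent}, in International Conference on Machine Learning, 2020.
\bibitem{Nes} Y.~Nesterov, \emph{Lectures on Convex Optimization}, Springer, 2018.
\bibitem{PB} P.~Patrinos and A.~Bemporad, \emph{Proximal Newton methods for convex composite optimization}, in IEEE Conference on Decision and Control, 2013.
\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx, and F.~Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program., 161 (2017), pp.~307--345.
\end{thebibliography}
\end{document}
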